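# Sloth form or 2m−1 models: a sharp dichotomy for analytic skill scaling laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Skill-based scaling laws such as Sloth write each benchmark score of a large language model (LLM) as a monotone link applied to a weighted sum of latent skills. We ask when this form is necessary. We let $d\ge2$ skills follow arbitrary real-analytic laws, each with $m$ family-specific parameters that can be varied separately from those of the other skills, and we let a benchmark be any analytic function of the skills. We prove that either the benchmark is locally a link applied to a sum of transformed skills, or extrapolating it from its own scores takes at least $2m-1$ models per family. The bound is attained for every $m$ and $d$. For $m\ge2$, a connected collection of benchmarks can each be extrapolated from $m$ models exactly when it locally has Sloth's architecture, with $m$ family-specific coefficients per skill. For $m=1$, given $2d$ benchmarks in general position and no function of the skills conserved by scaling, the only local possibilities are an intercept model with a common scale factor and one projective law. Finally, for local forecasts along one scaling path at generic points, we show that outside Sloth form direct extrapolation at least squares the noise amplification of extrapolation through observed skills.

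## 1 Introduction

The cost of a scaling law is mostly the number of models that must be trained before it can be applied to a new LLM family. Sloth (Maia Polo et al., 2024) brings that number down to one. It assumes that benchmarks see a few skills through linear combinations and monotone links, and that skills are linear in shared features of compute. These choices were supported by their predictive performance. But a benchmark could combine skills in many other ways, and skills could grow along many other curves. Could a quite different architecture be just as cheap to extrapolate? And if Sloth's architecture is wrong, does it still pay to forecast through skills?

In this work, we answer both questions for analytic laws in which the parameters of different skills can be varied separately. We assume no functional form for the skills or the benchmarks, and our structural conclusions are local. Our main contributions are:

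- **A sharp dichotomy (Theorem 1).** If each skill has an $m$-parameter law, then a benchmark either has Sloth form or needs at least $2m-1$ models per family when extrapolated from its own scores.
- **A derivation of the architecture (Theorems 2 and 3).** For $m\ge2$, requiring $m$ models per family on a connected collection of benchmarks forces links, a loading matrix and shared linear features. For $m=1$, where the dichotomy says nothing, we classify the possibilities under two nondegeneracy conditions.
- **The value of borrowing strength (Theorem 4).** Suppose the pilot models span a window of width $h$ along one scaling path, and the benchmarks determine the skills. At generic points, forecasting through skills amplifies errors by $O(h^{-(m-1)})$. Outside Sloth form, every forecaster that uses only the target benchmark amplifies small errors by at least a constant times $h^{-2(m-1)}$.

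### 1.1 Related work

**Scaling laws for benchmarks:** Owen (2024), Ruan et al. (2024) and Krajewski et al. (2025) regress transformed scores on compute, while Bhagia et al. (2024) pass through an intermediate loss. Maia Polo et al. (2024) prove that Sloth's parameters are identifiable up to a linear transformation when the links are known. Cai et al. (2025) prove consistency and asymptotic normality for a random-effects version. Both results take the architecture as given.

**Aggregation and webs:** That exact aggregation forces additivity is a classical idea (Nataf, 1948; Jones and Ames, 1967; Aczél and Maksa, 1996). The case of our dichotomy in which a benchmark has exactly as many parameters as each skill is close to those results. Our contribution is that additivity persists up to $2m-2$ parameters. The analysis of $m=1$ builds on Cartan's (1908) study of symmetries of webs and on the theory of codimension-one subalgebras (Hofmann, 1990).

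**Expansion:** Elekes and Rónyai (2000) showed that a bivariate polynomial which is neither additive nor multiplicative takes superlinearly many values on $N\times N$ grids. Solymosi and Zahl (2024) proved a lower bound of order $N^{3/2}$. Elekes conjectured $N^{2-o(1)}$, which Pohoata (2026) disproved. Theorem 1 is an analogue with the number of parameters in place of $\log N$, and here the factor $2$ is correct. It makes no claim about finite sets. The other related bounds we know concern linear spans of products (Hou et al., 2002) or bound the orders of differential equations from above (Ait El Manssour et al., 2023).

## 2 Scaling laws without a functional form

### 2.1 Problem statement

Let $x$ denote the training inputs, for example $x=(\log s,\log t)$ for size $s$ and token count $t$. It ranges over a connected open set $X\subset\mathbb R^q$. An LLM family is a parameter vector $a=(a_1,\dots,a_d)$, its skills are $\theta_k(a_k,x)$, and its score on benchmark $j$ is

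$$\mu_j(a,x)=G_j\big(\theta_1(a_1,x),\dots,\theta_d(a_d,x)\big).$$

We drop the index $j$ when discussing one benchmark.

**Assumption 1.** We have $d\ge2$, and $a$ ranges over a product $A=A_1\times\dots\times A_d$ of connected open subsets of Euclidean spaces. Each $\theta_k$ is real analytic, depends on $a_k$, and takes values in an open interval $I_k$. Each $G_j$ is nonconstant and real analytic on $I_1\times\dots\times I_d$.

The product condition concerns which families are possible. It does not require statistical independence of the skills.

For an analytic law $f(a,x)$, let $T_af$ be the span of the functions $x\mapsto\partial f(a,x)$, where $\partial$ runs over the partial derivatives in the parameters. The **order** of $f$ is

$$\operatorname{ord}f=\max_a\dim T_af .$$

The maximum is attained at generic $a$, meaning outside a proper analytic subset.

The order counts the models needed per family. Suppose $\dim T_af=n=\operatorname{ord}f$, and choose $n$ inputs at which evaluation is injective on $T_af$. By the constant rank theorem, the values at these inputs determine the whole curve among families near $a$. By the same theorem, for any smaller set of inputs, every neighborhood contains two families that agree at those inputs and have different curves.

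We say that $G$ **uses** skill $k$ if $\partial_kG\not\equiv0$, and write $S$ for the set of skills it uses. We say that $G$ has **Sloth form** if, near every point where $\partial_kG\ne0$ for all $k\in S$,

$$G(\theta)=\sigma\Big(\sum_{k\in S}g_k(\theta_k)\Big)$$

for analytic functions $\sigma,g_k$ with nonzero derivatives. The $g_k$ are needed because skills have no preassigned scale.

### 2.2 Previous approaches in this language

The law of Owen (2024) has no family-specific parameter and has order $0$. Sloth has a family-specific intercept, so its skills and benchmarks have order $1$. The law of Ruan et al. (2024) has a family-specific intercept and slope, so it has order $2$. A power law with family-specific floor, prefactor and exponent has order $3$.

Each of these proposals gives every benchmark the same small order. This is a strong requirement, because a function of $d$ skills of order $m$ can have order as large as $dm$.

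## 3 When the Sloth architecture is forced

### 3.1 The dichotomy

**Theorem 1.** *Under Assumption 1, let $m_k=\operatorname{ord}\theta_k$. If $G$ does not have Sloth form, then*

$$\operatorname{ord}\mu\ \ge\ \min_{k\ne l\in S}(m_k+m_l)-1 .$$

*In particular, $\operatorname{ord}\mu\ge2m-1$ if every skill has order $m$.*

The bound $2m-1$ is attained for all $m$ and $d$. Let each $\theta_k$ be an arbitrary polynomial of degree at most $m-1$ in log-compute, and let $G=\theta_1(\theta_1+\dots+\theta_d)$. This $G$ violates condition (A.1) below, so it does not have Sloth form. Yet $\mu$ is a polynomial of degree at most $2m-2$.

The difficulty is that the skill laws are arbitrary and could be tailored to $G$. The proof, in Appendix A, first shows that a small order makes the skill curves rational in finitely many fixed functions of $x$, after restricting to suitable subfamilies and changing coordinates. It then studies how their zeros and poles move with the family.

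### 3.2 Recovering the whole architecture

Call a collection of benchmarks **connected** if each uses at least two skills, and the graph on $\{1,\dots,d\}$ that joins skills used by a common benchmark is connected.

**Theorem 2.** *Under Assumption 1, let all skills have order $m\ge2$, and let $G_1,\dots,G_J$ be connected. Fix a point $(a,x)$ at which each $G_j$ has nonzero derivative in every skill it uses. Then all $\mu_j$ have order $m$ if and only if, near that point,*

$$\mu_j=\sigma_j(\lambda_j^\top\vartheta),\qquad \vartheta_k=g_k(\theta_k)=f_k(x)+\sum_{r=1}^m\alpha_{kr}(a_k)\,\phi_r(x),$$

*with constant loadings $\lambda_j$ and analytic functions, where $\sigma_j'$ and $g_k'$ are nonzero.*

So the links, the loading matrix, a common scale for each skill, and linearity in shared features all follow from counting models. The theorem does not say what the features are. The proof is in Appendix B.

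### 3.3 One model per family

Small-scale comparisons of training recipes rely on rankings that persist with scale (Magnusson et al., 2025). If no two families ever reverse their ranking on a benchmark, that benchmark has order at most $1$. Otherwise its parameter gradients at two inputs would be independent, and some perturbation would raise one score and lower the other.

**Theorem 3.** *Under Assumption 1, let all skills and all $\mu_1,\dots,\mu_J$ have order $1$. Suppose that:*

1. *$J\ge2d$, and any $d$ of the gradients $\nabla G_j$ are everywhere linearly independent;*
2. *there is no open set of $(a,x)$ on which a nonconstant analytic function of the skills is independent of $x$.*

*Then near every point of a dense open set, one of the following holds with strictly monotone links $\sigma_j$.*

*(a) $\mu_j=\sigma_j(\lambda_j^\top\vartheta)$, where $\vartheta=r(x)\alpha(a)+f(x)\in\mathbb R^d$ and $r$ is a positive scalar function.*

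*(b) $d=3$ and $\mu_j=\sigma_j\big(M_x(\alpha_j(a))\big)$, where $M_x$ is a Möbius map depending only on $x$, and the cross-ratios of $\alpha_1,\dots,\alpha_J$ do not depend on $a$.*

Sloth is case (a) with $r\equiv1$ and translog $f$. It satisfies condition 2 when its slope matrix has rank $d$. The proof, and an example of case (b), are in Appendix C.

## 4 The dichotomy in practice

### 4.1 Forecasting from noisy scores

Let $q=1$, so that $x$ is log-compute along a fixed scaling path. A forecaster knows the functions $\theta_k$ and $G_j$, and knows that a new family lies in a set $A^0$. It sees scores on the window $[x_0-h,x_0]$ with arbitrary errors of size at most $\varepsilon$, and must predict $\mu(a,x_*)$. Let $R_{\rm own}$ be the minimax absolute error when it sees only the target benchmark, and $R_{\rm all}$ the minimax error when it sees all benchmarks.

**Theorem 4.** *Under Assumption 1, let all skills have order $m$, let the target have order $n$, and suppose some $d$ benchmarks have an invertible Jacobian in the skills. For generic $(a^0,x_0)$ and all $x_*$ outside a discrete set, there are a neighborhood $A^0$ of $a^0$ and constants $c,C>0$ such that, for all small $h$ and all $\varepsilon>0$,*

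$$c\min\{1,\varepsilon h^{-(n-1)}\}\le R_{\rm own}\le C\varepsilon h^{-(n-1)},\qquad R_{\rm all}\le C\varepsilon h^{-(m-1)} .$$

*The last bound needs only $m$ models. If the target does not have Sloth form, then $R_{\rm own}\ge c\min\{1,\varepsilon h^{-2(m-1)}\}$.*

The lower bound allows any number of models inside the window. So for $m\ge2$ in this setting, either a benchmark has Sloth's form, or Sloth's strategy of forecasting through skills improves the rate. The proof is in Appendix D.

### 4.2 Power laws with floors

Suppose two skills follow $e+\beta\exp(-\gamma x)$, with all six coefficients varying freely across families. Then no benchmark that uses both can follow any three-parameter analytic law.

Indeed, Theorem 2 would give a fixed three-dimensional space equal to $g'(\theta)\operatorname{span}\{1,e^{-\gamma x},xe^{-\gamma x}\}$ for generic coefficients. Its ratios would include $e^{-\gamma x}$ for an interval of $\gamma$. These functions generate a field of infinite transcendence degree, which is impossible.

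## 5 Conclusion

Among analytic laws whose skills vary separately, Sloth form is the only way to combine $m$-parameter skills into a benchmark with fewer than $2m-1$ parameters. For $m\ge2$, asking for exactly $m$ parameters on a connected collection of benchmarks recovers the rest of the architecture. When Sloth form fails, evaluating other benchmarks that reveal the skills saves models and reduces noise amplification.

**Limitations.** The conclusions are local and concern exact laws. A benchmark close to Sloth form may be well approximated by a law of low order, and the constants in Theorem 4 depend on the law. The product condition cannot simply be dropped: if the same $m$ parameters drive all skills, every benchmark has order at most $m$. Theorem 4 treats the shared functions as known, so it ignores the cost of learning them from other families. We do not test whether real leaderboards satisfy the assumptions.

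## Appendix A: Proof of the dichotomy

### A.1 Reductions

Discard unused skills, so that $S=\{1,\dots,d\}$. The case $|S|=1$ is trivial. Put $\rho_{kl}=\partial_kG/\partial_lG$. The classical criterion for additivity (see Leontief, 1947) says that $G$ has Sloth form exactly when, for distinct $j,k,l$,

$$\partial_k\partial_l\log\rho_{kl}=0,\tag{A.1}$$

$$\partial_j\rho_{kl}=0.\tag{A.2}$$

Indeed, these identities and $\rho_{kl}\rho_{lj}=\rho_{kj}$ give $\rho_{kl}=g_k'(\theta_k)/g_l'(\theta_l)$ locally, so $dG$ is proportional to $d\sum_kg_k$. The identities are invariant under separate changes of the coordinates $\theta_k$. By analyticity it suffices to prove them on one open set.

Let $n=\operatorname{ord}\mu$, and assume that

$$n\le m_k+m_l-2\quad\text{for all }k\ne l.\tag{A.3}$$

We will prove (A.1) and (A.2).

Complexify near a generic point, so that $X$ and the $A_k$ are polydiscs and no $\partial_kG$ vanishes on a polydisc containing the skill values. To *shrink* will mean to pass to smaller polydiscs around generic points. Write $T_k=T_{a_k}\theta_k$. Restricting to slices, we may assume $\dim A_k=\dim T_k=m_k$ everywhere. Since $T_a\mu=\sum_k(\partial_kG)T_k$, after shrinking the number

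$$w_{kl}=\dim(\rho_{kl}T_k\cap T_l)$$

is constant, and $w_{kl}\ge m_k+m_l-n\ge2$.

### A.2 Three algebraic lemmas

Let $K\ne\mathbb C$ be a field of meromorphic functions on $X$, finitely generated over $\mathbb C$. Let $V$ be a smooth projective variety with function field $K$, and put $t=\dim V$. Fix an effective very ample divisor $H$, and let $\mathcal L_N=H^0(V,NH)\subset K$.

Let $B$ be a polydisc of parameters and $\mathcal M$ its field of meromorphic functions. Functions $f_i(b,x)$ are linearly dependent over $\mathcal M$ if and only if the $f_i(b,\cdot)$ are linearly dependent over $\mathbb C$ for generic $b$. Both statements say that all determinants $\det f_i(b,x_r)$ vanish. In particular $\mathcal M$ and $K$ are linearly disjoint, and their compositum $F=\mathcal MK$ is the function field of $V_{\mathcal M}$.

**Lemma A.1.** *If $f$ is holomorphic on $B\times X$ and $f(b,\cdot)\in K$ for all $b$, then $f\in F$.*

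*Proof.* Let $e_i$ be a basis of $\mathcal L_N$. The set of $b$ at which the functions $e_i$ and $f(b,\cdot)e_i$ are together linearly dependent is analytic. These sets cover $B$ as $N$ grows, so by Baire's theorem one of them is $B$. A dependence over $\mathcal M$ then expresses $f$ as an element of $F$. ∎

**Lemma A.2.** *Let $y\in F$ be holomorphic and of order at least $2$. Let $L=\{f\in F: d_bf\wedge d_by=0\}$. Then $L=K(Y)$ for some $Y$.*

*Proof.* We first show that the field $L$ is finite over $K(y)$, using Siegel's counting method (compare Bost, 2001).

Replacing $H$ by a multiple, write $y=s_1/s_0$ with holomorphic $s_i:B\to\mathcal L_1$. Given $f\in L$, write $f=r_1/r_0$ with holomorphic $r_i:B\to\mathcal L_c$. Choose $b_0$ with $s_0(b_0)\ne0$, $r_0(b_0)\ne0$, and two independent elements $u,u'\in T_{b_0}y$.

For integers $e\ge1$ and $D\ge ce$, consider the polynomials $R(y,f)$ of degree at most $D$ in $y$ and less than $e$ in $f$, with coefficients in $\mathcal L_D$. They form a space of dimension at least $c_1eD^{t+1}$. Each gives a holomorphic map

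$$\Phi_R=s_0^D\,r_0^e\,R(y,f):B\to\mathcal L_{3D}.$$

Near $(b_0,x)$ with $x$ generic, $f$ is a holomorphic function of $(x,y)$. So if $\Phi_R$ vanishes to order exactly $j$ at $b_0$, its leading Taylor term in a direction $\delta$ is $\kappa(x)(\delta y)^j$ for some $\kappa\ne0$.

Both $\kappa u^j$ and $\kappa u'^j$ lie in $\mathcal L_{3D}$. Hence the polar divisor of $(u/u')^j$ has degree at most $3D\deg H$. Since $u/u'$ is nonconstant, $j\le3D\deg H$. For each $j$, the leading term is determined by $\kappa u^j\in\mathcal L_{3D}$. The maps $\Phi_R$ therefore span a space of dimension at most

$$(3D\deg H+1)\dim\mathcal L_{3D}\le c_2D^{t+1}.$$

The constants $c_1,c_2>0$ depend only on $H$. For $e>c_2/c_1$, some nonzero $R$ satisfies $R(y,f)=0$. Now $y$ is transcendental over $K$, because $d_by\ne0$. So all elements of $L$ have bounded degree over $K(y)$, and $[L:K(y)]<\infty$ by the primitive element theorem.

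An element of $L$ that is algebraic over $K$ does not depend on $b$, so it lies in $K$. Thus $L$ is the function field of a smooth projective geometrically connected curve $C$ over $K$. Specializing at generic $b$ gives points $P_b\in C(K)$ with $y(P_b)=y(b,\cdot)$.

Suppose $C$ has positive genus, and embed it in its Jacobian $\mathcal J$. The Lang–Néron theorem (see Conrad, 2006) provides a complex abelian variety $\mathcal T$ and a homomorphism $\tau:\mathcal T_K\to\mathcal J$ with finite kernel, such that $\mathcal J(K)/\tau\mathcal T(\mathbb C)$ is finitely generated. For each of the countably many cosets $P+\tau\mathcal T(\mathbb C)$, the set $\{z\in\mathcal T(\mathbb C):P+\tau z\in C\}$ has Zariski closure of dimension at most $1$.

The functions $y(b,\cdot)$ thus lie in countably many algebraic families of dimension at most $1$. For $(x_1,x_2)$ outside a countable union of proper analytic sets, the pairs $(y(b,x_1),y(b,x_2))$ then lie in countably many curves. But these pairs fill an open subset of $\mathbb C^2$, because $y$ has order at least $2$. So $C$ has genus $0$. It has a rational point, and hence $L=K(Y)$. ∎

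**Lemma A.3.** *Let $B=\prod_kB_k$, and let each $Y_k(b_k,x)$ be holomorphic, $K$-valued and nonconstant in $b_k$. Suppose a holomorphic $f$ lies in $K(Y_k)$ for every $k$ and every fixed value of the parameters other than $b_k$. Then $f\in K(Y_1,\dots,Y_d)$.*

*Proof.* We use induction on $d$. Form a matrix with rows indexed by $b_1$ and with columns $Y_1^i$ and $fY_1^i$, $0\le i\le N$. By Baire's theorem, for some $N$ all its minors of size $2N+2$ vanish identically in $(b_2,\dots,b_d,x)$.

Take a largest nonzero minor, and border it with one more column and a variable row. Expanding gives a nontrivial relation $f\sum_ip_iY_1^i=\sum_iq_iY_1^i$. Its coefficients are polynomials in values of $Y_1$ and $f$ at fixed points $b_1$. By induction they lie in $K(Y_2,\dots,Y_d)$, over which $Y_1$ is transcendental. ∎

### A.3 Making the problem algebraic

Fix $k$. Choose $l\ne k$, and fix all parameters except $a_k$. Then $\rho_{kl}$ becomes a function $\varphi(x,y)$ evaluated at $y=\theta_k$, and $E=T_l$ is a fixed space. Let $z(x,y)=\int\varphi\,dy$, also evaluated at $y=\theta_k$. The directions $\delta$ with $\delta z\in E$ form a distribution $W$ of rank $w_{kl}$ on $A_k$.

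For a section $\delta$ of $W$ and a coordinate vector field $\partial$ on $A_k$,

$$\delta\partial z=\partial\delta z+[\delta,\partial]z\in E+\varphi T_k .$$

The space $E+\varphi T_k$ has constant dimension, so **it is constant along the integral curves of $\delta$**. This is a version of Terracini's lemma.

After shrinking $A_k$, finitely many choices $(\varphi_i,z_i,E_i,W_i)$ have the property that $\sum_iW_i$ contains the distribution $W$ of every choice. After shrinking again, the sections of the $W_i$ generate a Lie algebra of constant rank. Let $B_k$ be a small connected piece of one of its leaves. Every $W$ is tangent to $B_k$, so

$$\dim B_k\ge w_{kl}\ge2\quad\text{for all }l\ne k.\tag{A.4}$$

By the Chow–Rashevskii theorem, any two points of $B_k$ are joined by a chain of integral curves of sections of the $W_i$.

Fix $b_0\in B_k$. Let $K$ be the field generated by all the $E_i$ and all the spaces $\varphi_iT_k$ at $b_0$. We claim that $\varphi_iT_k\subset K$ for every $i$, at every point of $B_k$.

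Suppose this holds for one $i$ at some point. Then all ratios of elements of $T_k$ lie in $K$. Each $\varphi_{i'}T_k$ contains a nonzero element of $E_{i'}\subset K$, so the inclusion holds for every $i'$ at that point. Along a $W_i$-curve, the inclusion for $i$ is preserved, because $E_i+\varphi_iT_k$ is constant. This proves the claim.

Next we find a function $Y_k(x,y)$, nonconstant in $y$, such that $Y_k(\cdot,\theta_k(b,\cdot))\in K$ for all $b\in B_k$.

- If some $\varphi_i/\varphi_1$ depends on $y$, take $Y_k=\varphi_i/\varphi_1$.
- Otherwise every $\varphi_i/\varphi_1$ is a fixed element of $K$. Take $Y_k=z_1(x,y)-z_1(x,\theta_k(b_0,x))$. It vanishes at $b_0$, and its increments along $W_i$-curves lie in $(\varphi_1/\varphi_i)E_i\subset K$.

Do this for every $k$, and let $K$ now be the compositum of the resulting fields. Put $B=\prod_kB_k$. After shrinking, $Y_k(x,\cdot)$ is a coordinate for each $x$. We use $Y_k$ as the $k$-th skill, and redefine $T_k$ and $\rho_{kl}$ accordingly. Now $G$ also depends on $x$. The spaces $(\partial_kG)T_k$ are unchanged, and it suffices to prove (A.1) and (A.2) in the new coordinates.

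By Lemma A.1, $Y_k\in F$. After shrinking, its derivatives along $B_k$ are therefore $K$-valued. Ratios in $T_k$ lie in $K$, so at points of $B_k$ the whole space $T_k$ lies in $K$. This includes the directions of $A_k$ transverse to $B_k$. Since $\rho_{kl}T_k\cap T_l\ne0$, the function $\rho_{kl}$ is also $K$-valued on $B$.

By (A.4), Lemma A.2 applies to $Y_k$ on $B_k$. Replace $Y_k$ by the generator that the lemma provides. After shrinking, this is again a coordinate with the same properties. With the other parameters fixed, $\rho_{kl}$ is a $K$-valued function of $(x,Y_j)$, so it lies in $K(Y_j)$. Lemma A.3 gives

$$\rho_{kl}\in K(Y_1,\dots,Y_d).$$

The map $(b,x)\mapsto(x,Y)$ has an image with nonempty interior, so this is an identity between functions of $(x,Y)$.

### A.4 Pairs of skills

A *place* is a prime divisor $P$ of $V_{\mathcal M}$, with valuation $\nu_P$. A meromorphic vector field $\delta$ on the parameter space is a derivation of $F$ that kills $K$. It preserves the local ring of every place.

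Say that $\delta$ *fixes* $P$ if $\nu_P(\delta\pi)\ge1$ for a uniformizer $\pi$, and that it *moves* $P$ otherwise. The fields that fix $P$ form an $\mathcal M$-vector space. Writing $f\ne0$ as a unit times a power of $\pi$ gives the first two facts below. The third holds because $V$ is projective.

- **(V1)** If $\delta$ moves $P$ and $\nu_P(f)\ne0$, then $\nu_P(\delta f/f)=-1$. In all other cases $\nu_P(\delta f/f)\ge0$.
- **(V2)** If $\delta$ moves $P$ and $\delta f=0$, then $\nu_P(f)=0$.
- **(V3)** An element of $F$ without poles lies in $\mathcal M$.

Fix $k$, and work over the parameter space $B_k$. Each choice of $l\ne k$ and of the other parameters in $B$ gives a nonzero rational differential $\omega=\rho_{kl}\,dY_k$ on $\mathbb P^1_K$. It also gives an $\mathcal M$-space $W_\omega$ of vector fields, of dimension at least $2$. On this space $\delta\mapsto\delta Y_k$ is injective, and $\omega(\delta)=\rho_{kl}\,\delta Y_k$ is an $\mathcal M$-linear combination of elements of $K$.

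**Lemma A.4.** *Each of these differentials has exactly one pole over $\overline K$, and this pole is the same for all of them.*

*Proof.* We compare two differentials $\omega$ and $\omega'$. The argument is algebraic, so we may extend $K$ finitely to make their poles rational.

Let $Q$ be a pole of $\omega$ of order $e$, let $Q'\ne Q$ be another rational point, and let $h\in K(Y_k)$ have divisor $Q-Q'$. For $\delta\in W_\omega$, put $\ell_\delta=\delta h/h$. The map $\delta\mapsto\ell_\delta$ is injective and $\mathcal M$-linear.

At a place fixed by all vector fields, $\ell_\delta$ is regular by (V1). At any other place $P$, the valuation is trivial on $K$ by (V2), so $\omega(\delta)$ is regular there. We have $\omega(\delta)=h^{1-e}v(h)\,\ell_\delta$ for a rational function $v$ that is finite and nonzero at $0$. Together with (V1), this gives

$$\nu_P(\ell_\delta)\ge\begin{cases}e-1&\text{if }\nu_P(h)>0,\\ 0&\text{if }\nu_P(h)=0,\\ -1&\text{if }\nu_P(h)<0.\end{cases}\tag{A.5}$$

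Suppose $Q'$ is also a pole of $\omega$. Exchanging $Q$ and $Q'$ improves the last bound to $0$. Then every $\ell_\delta$ lies in $\mathcal M$ by (V3), contradicting $\dim W_\omega\ge2$. So $\omega$ has a single pole. Its order is at least $2$, since canonical divisors on $\mathbb P^1$ have degree $-2$.

Now suppose the pole of $\omega'$ is $Q'\ne Q$, and fix a nonzero $\delta'\in W_{\omega'}$. Apply (A.5) to $(\omega,h)$ and to $(\omega',1/h)$. Every pole of $\ell_\delta$ is cancelled by a zero of $\delta'h/h$, and conversely. Hence $\ell_\delta\cdot\delta'h/h\in\mathcal M$ for all $\delta\in W_\omega$, which again contradicts $\dim W_\omega\ge2$. ∎

The common pole is Galois invariant, so it is rational over $K$. For every $k$, move it to infinity by a Möbius change of $Y_k$. These changes do not interfere, because changing $Y_l$ multiplies $\omega$ by an element of $K$.

Now $\rho_{kl}$ is a polynomial in $Y_k$ for generic values of the other parameters. Its denominator in lowest terms therefore does not involve $Y_k$. Writing $\nu_\Gamma$ for the multiplicity of an irreducible $\Gamma\in K[Y_1,\dots,Y_d]$, we obtain

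$$\nu_\Gamma(\rho_{kl})\ge0\quad\text{whenever }\Gamma\text{ involves }Y_k.\tag{A.6}$$

Since $\rho_{lk}=1/\rho_{kl}$, no irreducible factor of the numerator or denominator of $\rho_{kl}$ involves both $Y_k$ and $Y_l$. This proves (A.1), and completes the proof when $d=2$.

### A.5 Triples of skills

Suppose (A.2) fails, say $\partial_3\rho_{21}\ne0$. Then some irreducible $\Gamma$ involving $Y_3$ has $e=\nu_\Gamma(\rho_{21})\ne0$. Exchanging skills $1$ and $2$ if necessary, assume $e>0$. Put $p=\rho_{21}$ and $r=\rho_{31}=\rho_{32}\,p$. By (A.6), $\nu_\Gamma(r)\ge e$.

The fields $\partial_2-p\partial_1$ and $\partial_3-r\partial_1$ kill $G$. Their bracket is a multiple of $\partial_1$ that kills $G$, so it vanishes:

$$\partial_3p=\partial_2r+r\,\partial_1p-p\,\partial_1r .$$

The left side has multiplicity $e-1$, and the last two terms have multiplicity at least $2e-1\ge e$. So $\nu_\Gamma(\partial_2r)=e-1<\nu_\Gamma(r)$. Hence $\Gamma$ involves $Y_2$ as well as $Y_3$.

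We now work over the whole parameter space $B$. Call a place *mobile* if it is moved by some field along $B_2$ and by some field along $B_3$. By (V2), at a mobile place every nonzero element that is independent of $b_2$, or independent of $b_3$, is a unit. In particular, all of $K[Y_1,\dots,Y_d]$ is regular there.

Let $\Delta$ be the finite set of mobile places at which $\Gamma$ vanishes. Any polynomial coprime to $\Gamma$ is a unit at each $P\in\Delta$, because together with $\Gamma$ it generates an ideal containing a nonzero polynomial free of $Y_3$. Thus $\partial_2\Gamma$ and $\partial_3\Gamma$ are units at these places, while $p$ and $r$ vanish.

For $j=2,3$, let $N_j$ be the $\mathcal M$-space of fields along $B_j$ that fix every place of $\Delta$.

**Lemma A.5.** *One of $N_2$ and $N_3$ has dimension at most $1$.*

*Proof.* For fields $\delta_j$ along $B_j$, define the $\mathcal M$-bilinear form

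$$\Omega(\delta_2,\delta_3)=(\partial_2\partial_3\log\Gamma)\,\delta_2Y_2\,\delta_3Y_3 .$$

The first factor has $\nu_\Gamma=-2$, so it is nonzero. For coordinate fields,

$$\Omega=\delta_2(\delta_3\Gamma/\Gamma)=\delta_3(\delta_2\Gamma/\Gamma).$$

By (V1) and bilinearity, $\Omega$ is regular at every place outside $\Delta$.

Let $P\in\Delta$ and $\delta_j\in N_j$. Since $\delta_j\Gamma=(\partial_j\Gamma)\,\delta_jY_j$, (V1) gives $\nu_P(\delta_jY_j)\ge\nu_P(\Gamma)$. So $\Omega$ is regular at $P$ too. By (V3), $\Omega$ takes values in $\mathcal M$ on $N_2\times N_3$. If $N_2$ contains some $\delta_2\ne0$, then $\Omega(\delta_2,\cdot)$ embeds $N_3$ in $\mathcal M$. ∎

Fix $j\in\{2,3\}$ with $\dim N_j\le1$. By Lemma A.1, we may view $T_k$ as an $\mathcal M$-subspace of $F$ with a basis that depends on no parameter except $b_k$. All its elements are regular on $\Delta$. The space $pT_2+rT_3$ therefore vanishes on $\Delta$, and its dimension is $m_2+m_3-w_{23}$.

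Let $Z\subset T_1$ be the subspace that vanishes on $\Delta$. It contains $T_1\cap(pT_2+rT_3)$, which is nonzero. Hence

$$n\ge\dim(T_1+pT_2+rT_3)\ge m_2+m_3-w_{23}+\dim(T_1/Z).\tag{A.7}$$

Choose $u\in Z$ that attains the minimum of $\nu_P$ on $Z$ for every $P\in\Delta$. For any field $\delta$ along $B_j$ we have $\delta u\in T_1$, since the basis of $T_1$ does not depend on $b_j$. If $\delta\notin N_j$, then (V1) gives $\nu_P(\delta u)=\nu_P(u)-1$ at some $P\in\Delta$, so $\delta u\notin Z$.

The kernel of $\delta\mapsto\delta u\bmod Z$ thus lies in $N_j$. By (A.4),

$$\dim(T_1/Z)\ge\dim B_j-1\ge w_{23}-1 .$$

Now (A.7) gives $n\ge m_2+m_3-1$, contradicting (A.3). This proves (A.2) and Theorem 1. ∎

## Appendix B: Proof of Theorem 2

A benchmark that uses a skill of order $m$ has order at least $m$. Under the stated representation, $T_a\mu_j\subset\sigma_j'\cdot\operatorname{span}\{\phi_r\}$, so its order is exactly $m$.

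Conversely, suppose every $\mu_j$ has order $m$. Since $m\le2m-2$, Theorem 1 gives $G_j=\sigma_j(\sum_kg_{jk}(\theta_k))$ near the chosen point.

The spaces $T_{a_k}(g_{jk}\circ\theta_k)$ have generic dimension $m$, and their sum over $k$ has dimension at most $m$. There are at least two of them, and they depend on separate parameters. So they all lie in one fixed $m$-dimensional space $\Phi_j$. It follows that $g_{jk}(\theta_k)$ stays in a translate of $\Phi_j$ and sweeps out an open subset of it.

Suppose benchmarks $j$ and $j'$ both use skill $k$. Put $c=g_{jk}(\theta_k)$ and $\psi=g_{j'k}\circ g_{jk}^{-1}$. Differentiating $\psi(c)$ once and twice in directions of $\Phi_j$ gives

$$\psi'(c)\,\Phi_j=\Phi_{j'},\qquad\psi''(c)\,u\,\Phi_j\subset\Phi_{j'}\quad\text{for all }u\in\Phi_j .$$

So multiplication by $u\,\psi''(c)/\psi'(c)$ preserves $\Phi_j$. By the Cayley–Hamilton theorem, this function of $x$ is constant. Since $\Phi_j$ contains two independent choices of $u$, we get $\psi''=0$.

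Thus $\Phi_j=\Phi_{j'}$, and all $g_{jk}$ with the same $k$ are affine functions of a single $g_k$. By connectedness all the $\Phi_j$ coincide. Take $\phi_1,\dots,\phi_m$ to be a basis, and absorb additive constants into the links. ∎

## Appendix C: Proof of Theorem 3

Near a generic point, take each $a_k$ to be one-dimensional, so that $a\mapsto\theta(a,x)$ is a local diffeomorphism. On a small connected open set of skill vectors, define vector fields by $\xi_{x,i}(\theta(a,x))=\partial_{x_i}\theta(a,x)$.

Let $\mathfrak g$ be the Lie algebra of analytic fields $\xi$ such that each $\xi G_j$ is locally a function of $G_j$. It contains every $\xi_{x,i}$, because the $\mu_j$ have order $1$. By Frobenius' theorem and condition 2, $\mathfrak g$ spans the tangent space at a generic point $p$.

We show that either (b) holds, or there are local reparametrizations $\eta_j$ of $G_j$ and linear forms $\chi,\omega_j$ on $\mathfrak g$ with

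$$\xi\eta_j=\chi(\xi)\,\eta_j+\omega_j(\xi)\quad\text{for all }j\text{ and all }\xi\in\mathfrak g.\tag{C.1}$$

This implies (a). Write $d\eta_j=\sum_{k\le d}\lambda_{jk}\,d\eta_k$. Taking Lie derivatives gives $\xi\lambda_{jk}=0$, so the $\lambda_{jk}$ are constant. Integrating (C.1) for the fields $\xi_{x,i}$ gives $(\eta_1,\dots,\eta_d)=r(x)\alpha(a)+f(x)$.

**Case 1: some nonzero $\xi\in\mathfrak g$ vanishes at $p$.** Put $y_j=G_j-G_j(p)$. Write $\xi y_j=c_jy_j^e+O(y_j^{e+1})$, with $e\ge1$ and not all $c_j$ zero. For $j>d$, the linear part of $y_j$ is $\sum_{k\le d}\beta_{jk}y_k$, and every $\beta_{jk}\ne0$ by condition 1. Comparing terms of degree $e$ gives

$$c_j\Big(\sum_k\beta_{jk}y_k\Big)^e=\sum_k\beta_{jk}c_k\,y_k^e .$$

This forces $e=1$, with all $c_j$ equal to one $c\ne0$. An analytic field on the line with a simple zero is linearizable, so we can choose $\eta_j$ with $\xi\eta_j=c\eta_j$. Each $\eta_j$ is then analytic and homogeneous of degree $1$ in $\eta_1,\dots,\eta_d$. Hence $\eta_j=\sum_k\lambda_{jk}\eta_k$, with nonzero coefficients for $j>d$.

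Any element of $\mathfrak g$ sends $\eta_j$ to some $v_j(\eta_j)$, and $v_j(\sum_k\lambda_{jk}\eta_k)=\sum_k\lambda_{jk}v_k(\eta_k)$. Differentiating shows that all the $v_j'$ equal one constant. This is (C.1).

**Case 2: $\dim\mathfrak g=d$.** Let $\pi_j(\mathfrak g)$ be the induced algebra of fields on the line of values of $G_j$. By Lie's classification (see Olver, 1995), in a suitable coordinate $\eta_j$ vanishing at $p$, it is spanned by the first one, two or three of $\partial,\ \eta_j\partial,\ \eta_j^2\partial$.

Put $\omega_j(\xi)=\xi\eta_j(p)$. Any $d$ of these forms are independent. So a proper subspace of $\mathfrak g^*$ of dimension $s$ contains at most $s$ of them.

Suppose first that $\pi_1(\mathfrak g)=\mathfrak{sl}_2$. A Levi decomposition gives $\mathfrak g=(\mathfrak s\oplus\mathfrak s')\ltimes\mathfrak r$, where $\mathfrak r$ is the radical, $\mathfrak s\cong\mathfrak{sl}_2$, and $\ker\pi_1=\mathfrak s'+\mathfrak r$. Each $\pi_j$ either kills $\mathfrak s$, or maps it onto $\mathfrak{sl}_2$ and therefore kills $\mathfrak s'+\mathfrak r$. So the $\omega_j$ lie in the union of two subspaces of dimensions $d-3$ and $3$. Since $J>d$, we must have $d=3$, and every $\pi_j$ is an isomorphism.

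Automorphisms of $\mathfrak{sl}_2(\mathbb R)$ are induced by Möbius maps. After Möbius changes of the $\eta_j$, all the $\pi_j$ therefore coincide. The values $\eta_j(p)$ are distinct by condition 1. Their cross-ratios are invariant under $\mathfrak g$, hence constant. Integrating the common Riccati equation gives (b).

Otherwise $\xi\eta_j=\chi_j(\xi)\eta_j+\omega_j(\xi)$ for every $j$, where $\chi_j$ is zero or linearly independent of $\omega_j$. Put $\mathfrak g'=[\mathfrak g,\mathfrak g]$ and $s=\dim\mathfrak g'$. Computing brackets shows that $\chi_j$ vanishes on $\mathfrak g'$ and that

$$\omega_j([\xi,\xi'])=\omega_j(\xi)\chi_j(\xi')-\omega_j(\xi')\chi_j(\xi).\tag{C.2}$$

In particular $s\le d-1$.

Let $E_\chi$ be the span of the $\omega_j$ with $\chi_j=\chi$. By (C.2), $\dim E_0\le d-s$. For each $\chi\ne0$ that occurs, the restriction of $E_\chi$ to $\mathfrak g'$ has some rank $r_\chi\ge1$, and its kernel lies in $\mathbb R\chi$. These restrictions lie in distinct weight spaces for the action of $\mathfrak g$, so $\sum r_\chi\le s$. Therefore

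$$\sum_\chi\dim E_\chi\le d-s+\sum_{\chi\ne0}(r_\chi+1)\le d+s<J .$$

It follows that some $E_\chi$ is all of $\mathfrak g^*$.

If $\chi=0$, then $s=0$ and every $\chi_j=0$. If $\chi\ne0$, then $r_\chi=s=d-1$, and no other nonzero character occurs. Any $j$ with $\chi_j=0$ then has $\omega_j=c\chi$ with $c\ne0$, and we replace $\eta_j$ by $\exp(\eta_j/c)$. In both cases (C.1) holds. ∎

To realize (b), take $\theta_k=M_x(a_k)$ for $k=1,2,3$, with $M_x$ near the identity and the $a_k$ near three distinct points. Choose $M_x$ so that its velocity fields span $\mathfrak{sl}_2$. Let $G_j$ be the point having a prescribed cross-ratio with the three skills, with a different value for each $j$. This law is not of type (a), since for type (a) the algebra $\mathfrak g$ satisfies (C.1) and is solvable.

## Appendix D: Proof of Theorem 4

Let $f(a,x)$ be any analytic law of order $n$. The Wronskian of a basis of $T_af$ is not identically zero. So at generic $(a^0,x_0)$, the Taylor coefficients

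$$\zeta(a)=\big(\partial_x^if(a,x_0)/i!\big)_{0\le i<n}$$

define a submersion, and $f(a,x)=\tilde f(\zeta(a),x)$ for $a$ near $a^0$.

**Lower bound.** Take $f=\mu$. The function $\partial\tilde f/\partial\zeta_{n-1}$ vanishes to order exactly $n-1$ at $x_0$, so it is $O(h^{n-1})$ on the window. For $x_*$ outside a discrete set, it is bounded away from zero at $x_*$ when $\zeta$ is near $\zeta(a^0)$.

Change $\zeta_{n-1}$ by a small constant multiple of $\min\{1,\varepsilon h^{-(n-1)}\}$. The two resulting curves differ by at most $\varepsilon$ on the window, so they can produce the same data. At $x_*$ they differ by at least a constant multiple of the change. Every forecaster errs by half that difference on one of them.

**Upper bounds.** Use $n$ equally spaced inputs in the window, and let $D_h(\zeta)$ be the vector of divided differences of $\tilde f$ of orders $0,\dots,n-1$. As $h\to0$, $D_h$ tends to the identity in $C^1$ on a small ball. If two families agree to within $2\varepsilon$ at these inputs, then for small $h$,

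$$|\zeta-\zeta'|\le2\,|D_h(\zeta)-D_h(\zeta')|\le C\varepsilon h^{-(n-1)} .$$

Forecasting with any family consistent with the data gives the upper bound on $R_{\rm own}$.

When all benchmarks are observed, the inverse function theorem shows that two families consistent with the data have skills within $C\varepsilon$ of each other at each input. Apply the preceding estimate to each $\theta_k$, with $m$ in place of $n$. Since $G$ is locally Lipschitz, this gives the bound on $R_{\rm all}$. The final claim follows from Theorem 1, which gives $n-1\ge2(m-1)$. ∎
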